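# Exact cross-validation of SVM at the optimal cost for every granularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of folds t fixes the granularity of cross-validation (CV). Liu and Liao proposed an approximate CV for the support vector machine (SVM) and stated a discrepancy bound δ/2 + 1/(λ(r+1)(t−1)). We first show that this bound is false. We then give a randomized algorithm, for the unsmoothed hinge loss and the 0–1 validation error, whose discrepancy is zero with high probability on every data set. For fixed λ and under a margin condition, its total time on n points is Õ(max{n^{4/3}, min{t^{2/3}n^{4/3}, n^{3/2}t^{−1/2}}}) for any bounded kernel. Finally, we prove a lower bound that matches up to logarithmic factors, for every t and for random folds. The cost of CV is therefore not monotone in the granularity: it peaks at n^{10/7} when t = n^{1/7}, and leave-one-out is as cheap as two-fold CV.

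**Keywords:** Cross-validation, Support vector machine, Granularity selection, Safe screening, Kernel query complexity

## 1. Introduction

Any method of granular computing must decide how finely to divide the data. In t-fold cross-validation (CV) the granules are the folds, so the decision is the choice of t. Each fold calls for one training run, and finer granules are usually taken to be more expensive. This matters for the support vector machine (SVM), whose hyper-parameters are routinely chosen by CV.

Building on [8], Liu and Liao [9] smooth the hinge loss at scale δ and replace retraining by an order-r expansion in Bouligand influence functions. Their main result (Theorem 2 of [9]) states that

$$|t\text{-CV}-\mathrm{BIFCV}^t_r|\le \frac\delta2+\frac1{\lambda(r+1)(t-1)}.\tag{1}$$

The cost is cubic in the number of points within δ of the margin. The approach is extended in [10]. Later guarantees for approximate CV and data removal [14,20] need a smooth loss, and the hinge loss formula of [19] rests on a heuristic limit. Exact CV has been accelerated by decremental learning [4], sensitivity bounds [12], data reduction [17] and shared matrix computations [18,21]. To our knowledge, none of these works gives a subquadratic bound for exact CV with a general kernel. The known lower bounds for kernel methods [2,5,6] concern a single training problem.

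In this paper we replace (1), which turns out to be false, by a theorem with zero discrepancy. We also determine how the cost depends on t. Put

$$\Gamma(n,t)=\max\Big\{n^{4/3},\ \min\big\{t^{2/3}n^{4/3},\ n^{3/2}t^{-1/2}\big\}\Big\}\le n^{10/7}.$$

Our algorithm returns t-CV with high probability, with no assumption on the data. Its time, including all training, is Γ(n,t) times a polynomial in log n and in a *crowding number* m. For fixed λ, a bounded margin density makes m logarithmic. In comparison, the stated cost of [9] is cubic in n whenever a fixed fraction of the points lies within δ of the margin. We then show that about Γ(n,t) kernel evaluations are necessary.

Several ingredients are borrowed. Fitting a subsample and fixing the points whose status is certain goes back to Portnoy and Koenker [13], and safe screening for SVM is developed in [11]. Lemma 1 is a standard stability estimate (cf. [12,15]). Lemma 2 combines the Nyström bound [1] with sampling of the residual, as in kernel quadrature [7]. Hidden clusters appear in the lower bounds of [5,6]. Our contributions are the sharing of work among the folds and the construction showing that this sharing is optimal.

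Section 2 fixes the notation. Section 3 presents the algorithm and the main theorem. Section 4 gives the lower bound and its consequence for granularity selection, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries and notations

Let $(\mathbf x_j,y_j)$, $j\in[n]$, be a sample with $y_j=\pm1$. Let K be a measurable kernel with $K(\mathbf x,\mathbf x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_K$. Put $\phi_j=y_jK(\mathbf x_j,\cdot)$.

The folds $S_1,\dots,S_t$, $t\ge2$, partition $[n]$ into sets of size $l=n/t$. Let $T_0=[n]$ and $T_i=[n]\setminus S_i$. Put $c=1/(\lambda n)$ and $c_i=1/(2\lambda|T_i|)\in[c/2,c]$. With $\ell(x)=\max(0,1-x)$, the SVM of [9] trained on $T_i$ is

$$f_i=\arg\min_{f\in\mathcal H_K}\ \tfrac12\|f\|^2+c_i\sum_{j\in T_i}\ell(\langle\phi_j,f\rangle).$$

Its margins are $\mu_{ij}=\langle\phi_j,f_i\rangle$, $j\in[n]$. With $I(x)=\mathbf 1[x<0]$,

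$$t\text{-CV}=\frac1n\sum_{i=1}^t\sum_{j\in S_i}I(\mu_{ij}).$$

Let $d(x)$ be the distance from x to $\{0,1\}$, the points where I jumps and ℓ bends. The **crowding number** is the least $m\ge1$ such that, for all $0\le i\le t$ and $s\ge0$,

$$\#\{j\in[n]:d(\mu_{ij})\le s\}\le m(1+s/c),\qquad \|f_i-f_0\|\le mc\sqrt l.\tag{2}$$

It is always finite, and the algorithm does not need to know it.

Fix $\eta\in(0,1)$ and put $\Lambda=10\log(n/\eta)$. The notation Õ hides powers of Λ. Kernel evaluations and arithmetic operations have unit cost. As in [9], solving an SVM problem on q points exactly is charged $O(q^3)$. We only need this for $q=\tilde O(m^2)$, so another polynomial charge would only change the power of m.

We use the standard inequalities of [3], and the following consequence of them. Draw q vectors of norm at most 1 in a Hilbert space, either i.i.d. or without replacement. Then with probability at least $1-e^{-\Lambda}$,

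$$\|\text{sample mean}-\text{population mean}\|\le2\sqrt{\Lambda/q}.\tag{3}$$

Indeed, the left side has expectation at most $q^{-1/2}$, and its Doob martingale has increments in intervals of length $2/q$.

## 3. Exact cross-validation of SVM with screening

### 3.1. Failure of the Taylor expansion

**Proposition 1.** *There is a sample with $n=t=3$ and $\lambda=1/36$ such that $|t\text{-CV}-\mathrm{BIFCV}_r^t|=1/3$ for all $0<\delta<1/4$ and $r\ge1$.*

For δ = 0.01 and r = 59 the right side of (1) is 0.305, so (1) fails. So does any bound that vanishes as δ → 0 and r → ∞. The proof in [9] treats I as Lipschitz and applies Taylor's theorem across the breakpoints of the Huber loss. We therefore keep track of the points that can cross 0 or 1.

### 3.2. Reduced problems and kernel sums

For $B\subseteq[n]$, weights $w_j\ge0$ and offsets $o_j$, let

$$u(w,o)=\arg\min_u\ \tfrac12\|u\|^2+\sum_{j\in B}w_j\,\ell(o_j+\langle\phi_j,u\rangle).$$

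The minimizer is characterized by $u=\sum_jw_j\alpha_j\phi_j$, with multipliers $\alpha_j\in-\partial\ell(o_j+\langle\phi_j,u\rangle)\subseteq[0,1]$.

**Lemma 1.** *If α are multipliers for $(w,o)$, then*

$$\|u(w',o')-u(w,o)\|\le\Big\|\sum_j(w'_j-w_j)\alpha_j\phi_j\Big\|+\Big(\max_j|o'_j-o_j|\sum_jw'_j\Big)^{1/2}.$$

In particular,

$$\|f_i-f_0\|\le(c_i-c_0)(n-l)+c_0l=cl=\frac1{\lambda t}.\tag{4}$$

**Lemma 2.** *Let $h=\sum_{j\in E}\beta_j\phi_j$ with $|E|=N$ and $|\beta_j|\le c$, and let $1\le k\le N$. In time $\tilde O(Nk+k^3)$ one can build a list of $O(\log n)$ kernel expansions, ending with h itself, such that the following holds with probability at least $1-3n^2e^{-\Lambda}$. For every $\rho>0$, an explicitly specified member $\hat h$ satisfies $\max_{j\in[n]}|\langle\phi_j,\hat h-h\rangle|\le\rho$, and its number of terms is*

$$\tilde O\Big(\min\Big\{N,\ 1+\frac{cN^{3/2}}{\rho\sqrt k}\Big\}\Big).$$

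We call this list a *k-sketch* of h.

### 3.3. Screened cross-validation

A *state* for model i consists of a set $U\subseteq[n]$ of undecided points and, for each $j\notin U$, the component of $\mathbb R\setminus\{0,1\}$ containing $\mu_{ij}$. Put

$$B=U\cap T_i,\quad A=\{j\in T_i\setminus U:\mu_{ij}<1\},\quad h=c_i\sum_{j\in A}\phi_j,\quad o_j=\langle\phi_j,h\rangle.$$

The optimality conditions give

$$f_i=h+u(c_i\mathbf 1_B,o).\tag{5}$$

**Round(R).** Let $W=c_i|B|$ and $\nu=\max\{1,W/R\}$.

1. For each $j\in U$, compute $\hat o_j$ with $|\hat o_j-o_j|\le R/(16\nu)$.
2. Draw $q=\lceil16\nu^2\Lambda\rceil$ indices uniformly from B with replacement. Give each draw weight $W/q$, and call the resulting weights $\hat w$. Compute $\hat u=u(\hat w,\hat o)$, with $\hat u=0$ if B is empty.
3. For $j\in U$, put $\hat\mu_j=\hat o_j+\langle\phi_j,\hat u\rangle$. If $d(\hat\mu_j)>2R$, remove j from U and record the component containing $\hat\mu_j$.

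**Finish.** Compute $o_j$ exactly for $j\in U$ and solve the reduced problem in (5). This gives the remaining margins and multipliers.

The algorithm has two stages.

**Full sample.** Start with $U=[n]$. Run Round($2^{-r}cl$) for $r=-\lceil\log_2t\rceil,\dots,\lceil\log_2l\rceil$, and then Finish. This yields $f_0=c_0\sum_j\alpha_j\phi_j$. Save the state reached after the round $r=0$, and call its undecided set $U^*$. In each round the offsets come from a fresh $\lceil n^{1/3}\rceil$-sketch of h, with $E=[n]$.

**Fold i.** Resume from the saved state. Run Round($2^{-r}cl$) for $r=1,\dots,\lceil\log_2l\rceil$, and then Finish. To obtain the offsets, write

$$h=\frac{c_i}{c_0}f_0+h',\qquad h'=c_i\sum_{j\in S_i\cup U^*}(\mathbf 1[j\in A]-\alpha_j)\phi_j.\tag{6}$$

This identity holds because $\alpha_j=\mathbf 1[j\in A]$ outside $S_i\cup U^*$. Since $c_i/c_0\le2$, it suffices to estimate $\mu_{0j}$ and $\langle\phi_j,h'\rangle$ to a third of the required accuracy.

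For $h'$, use a fresh $\lceil N^{1/3}\rceil$-sketch, where $N=|S_i\cup U^*|$. For $f_0$, all folds share one k-sketch with $E=[n]$ and

$$k=\lceil(t^2n)^{1/3}\rceil\ \text{ if }t\le n^{1/7},\qquad k=\lceil n^{1/3}\rceil\ \text{ otherwise}.$$

Every value computed from the shared sketch, exact values included, is cached.

Let $\mathrm{SCV}^t_r$ be the validation error after r rounds in every fold, where an undecided point is counted by $I(\hat\mu_j)$ for its latest estimate. Let $\mathrm{SCV}^t$ be the validation error after Finish.

**Theorem 1.** *For every sample, every partition and every $\lambda>0$, the following hold together with probability at least $1-\eta$ over the algorithm's random choices.*

*(a) For $0\le r\le\lceil\log_2l\rceil$,*

$$|t\text{-CV}-\mathrm{SCV}_r^t|\le\frac1n\sum_{i=1}^t\#\Big\{j\in S_i:|\mu_{ij}|\le\frac{2^{1-r}}{\lambda t}\Big\}.$$

*(b) $\mathrm{SCV}^t=t\text{-CV}$.*

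*(c) The total time of both stages is $\tilde O\big(m^4\,\Gamma(n,t)+m^6t\big)$.*

The next theorem bounds m in the sampling model of [9]. Let $f_P$ minimize $\mathbb E_P\,\ell(yf(\mathbf x))+\lambda\|f\|^2$.

**Theorem 2.** *Let the partition be uniformly random and independent of the sample.*

*(a) For every sample, $\max_i\|f_i-f_0\|\le2c\sqrt{l\Lambda}$ with probability at least $1-te^{-\Lambda}$.*

*(b) Let the sample be i.i.d. from P. Suppose that, for some $L,\rho_0>0$,*

$$P\{d(yf(\mathbf x))\le s\}\le Ls\quad\text{whenever } s>0 \text{ and }\|f-f_P\|\le\rho_0.\tag{7}$$

*If $n\ge32\Lambda\max\{1,(\lambda\rho_0)^{-2}\}$, then $m=O((1+L/\lambda)\Lambda)$ with probability at least $1-\eta$.*

**Remark 1.** Condition (7) affects only the time, not the exactness. It holds for Gaussian and polynomial kernels on a box when the inputs have a bounded density and $\nabla f_P\ne0$ wherever $f_P\in\{-1,0,1\}$. The reason is that the RKHS norm dominates the $C^1$ norm, so the gradient stays bounded away from zero near these level sets.

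It also holds, in any dimension, when $yK(\mathbf x,\cdot)$ is log-concave and $yf_P(\mathbf x)$ has standard deviation $\sigma>0$. One may take $\rho_0=\sigma/2$ and $L=8/\sigma$, because a log-concave density on the line is at most the reciprocal of its standard deviation.

## 4. Granularity selection

We now show that the shape of Γ belongs to the problem itself. Consider algorithms that know the labels and the partition, and that access the inputs through adaptively chosen kernel evaluations.

**Theorem 3.** *There are absolute constants $C,n_0,\eta_0>0$ with the following property. Let $n\ge n_0$, let $t\ge2$ divide n, and let $\lambda=1/18$. For every randomized algorithm making at most $\Gamma(n,t)/\log^3n$ kernel evaluations, there is a sample, with the linear kernel on a unit ball, such that*

$$\Pr\{m\le C\log n\ \text{ and the output differs from }t\text{-CV}\}\ge\eta_0.$$

*The probability is over the algorithm's choices and a uniformly random partition.*

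Theorems 1 and 3 give Table 1.

**Table 1.** Optimal cost of exact t-fold CV with small failure probability, for $m=O(\log n)$, up to logarithmic factors.

| Number of folds | Cost | Behaviour in t |
|---|---|---|
| $2\le t\le n^{1/7}$ | $t^{2/3}n^{4/3}$ | increasing |
| $n^{1/7}\le t\le n^{1/3}$ | $n^{3/2}t^{-1/2}$ | decreasing |
| $n^{1/3}\le t\le n$ | $n^{4/3}$ | constant |

The criterion of [9] trades approximation error against time. Here there is no approximation error, so only the budget restricts t. Suppose the budget is $n^\beta$ with $4/3<\beta<10/7$. Up to logarithmic factors, exact CV can be guaranteed precisely when

$$t\le n^{(3\beta-4)/2}\quad\text{or}\quad t\ge n^{3-2\beta}.$$

For $\beta>10/7$ every granularity is affordable.

**Remark 2.** Optimality is claimed in n and t only. We have not optimized the power of m. The time bound gives no saving when m is a large power of n, which can happen when λ is of order 1/n or when the margins have an atom at 0 or 1.

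## 5. Conclusion

We have replaced the discrepancy bound (1) by exact recovery of the CV error of the hinge loss SVM. When the margins are not crowded, the computation reads a vanishing fraction of the kernel matrix, and its cost is optimal up to logarithmic factors for every number of folds. The results are theoretical, and we have not tested the algorithm experimentally.

## Appendix

### Appendix A: Proof of Proposition 1

Take $K(x,x')=xx'$ on $[0,1]$ and the points $(1,+1)$, $(\frac12,+1)$, $(\frac14,-1)$. The function $f(x)=\frac32x$ has margins $\frac32,\frac34,-\frac38$. For $\delta<1/4$, the Huber loss has derivatives $0,-1,-1$ at these margins. Since $2\lambda\cdot\frac32=\frac13(\frac12-\frac14)$, this f is the Huber SVM.

No margin lies in the quadratic zone. In the notation of [9], we thus have $\mathbf I^0=0$, $\mathbf L_n=2\lambda\mathbf I$, and $\mathbf B^i_s=0$ for $s\ge2$. Formula (3) of [9] then predicts, for fold i, the slope $9\sum_{j\ne i}\alpha_jy_jx_j$ with $\alpha=(0,1,1)$. These slopes are $\frac94,-\frac94,\frac92$. The second and third points are counted as errors, so $\mathrm{BIFCV}^3_r=2/3$.

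On the other hand, $\sum_{j\ne i}y_jx_j>0$ for every i. Each hinge objective therefore has a negative derivative at slope zero, and every true slope is positive. Only the third point is misclassified, so 3-CV = 1/3. □

### Appendix B: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\Delta=u(w',o')-u(w,o)$, let $g=\sum_j(w_j'-w_j)\alpha_j\phi_j$, and let α′ be multipliers for $(w',o')$. Monotonicity of ∂ℓ gives $(\alpha_j'-\alpha_j)(o_j'-o_j+\langle\phi_j,\Delta\rangle)\le0$. Hence

$$\|\Delta\|^2=\langle g,\Delta\rangle+\sum_jw_j'(\alpha_j'-\alpha_j)\langle\phi_j,\Delta\rangle\le\|g\|\|\Delta\|+\max_j|o_j'-o_j|\sum_jw_j'.$$

Solving this quadratic inequality proves the lemma. □

**Proof of Lemma 2.** For each power of two $M<N$, draw $k'=\min\{M,k\}$ landmarks from E, independently and uniformly. Let Π be the projection onto the span of their features. Independently draw $J_1,\dots,J_M$ in the same way, and put

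$$\tilde h=\frac NM\sum_{s=1}^M\beta_{J_s}\phi_{J_s},\qquad h_M=\tilde h+\Pi(h-\tilde h).$$

This expansion has at most 2M terms and is computed in time $O(Nk+k^3)$.

Let Σ and $\hat\Sigma$ be the averages of $\phi\otimes\phi$ over E and over the landmarks, and let $\gamma=16\Lambda/k'$. We claim that, except with probability $Ne^{-\Lambda}$,

$$\langle\psi,\Sigma\psi\rangle\le\gamma\|\psi\|^2\quad\text{whenever }\Pi\psi=0.\tag{8}$$

This is trivial for $\gamma>1$. Otherwise we use the matrix Chernoff bound [16]. It says that a sum of independent positive semidefinite matrices in dimension at most N, each of norm at most b and with total mean $k'\mathbf I$, has an eigenvalue below $k'/2$ with probability at most $Ne^{-k'/(8b)}$.

Apply it to $(\Sigma+\gamma)^{-1/2}(\phi\otimes\phi+\gamma)(\Sigma+\gamma)^{-1/2}$ on the span of $\{\phi_j\}_{j\in E}$, with $b=2/\gamma$. We obtain $\Sigma+\gamma\preceq2(\hat\Sigma+\gamma)$, which implies (8).

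Now $\langle\phi_j,h_M-h\rangle=\langle(1-\Pi)\phi_j,\tilde h-h\rangle$. Given landmarks satisfying (8), this is the centered average of M independent variables bounded by cN, with second moments at most $c^2N^2\gamma$. By Bernstein's inequality, except with probability $2e^{-\Lambda}$ its absolute value is at most

$$cN\Big(\frac{\sqrt{32}\,\Lambda}{\sqrt{k'M}}+\frac{4\Lambda}{3M}\Big)\le\frac{7cN\Lambda}{\sqrt{k'M}}.$$

A union bound over j and M gives the stated probability.

Put $x=7cN\Lambda/\rho$. Choose the least $M\ge\max\{x,x^2/k\}$, or h itself if there is no such $M<N$. The number of terms is $O(\min\{N,1+x+x^2/k\})$. Both x and $\min\{N,x^2/k\}$ are at most $x\sqrt{N/k}$. □

### Appendix C: Proof of Theorem 1

There are at most 3n rounds in total. Each uses one fresh sketch and one application of (3), and there is one shared sketch. Conditioning successively on the past, all of them succeed except with probability $(3n+1)(3n^2+1)e^{-\Lambda}\le\eta$. We work on this event.

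**Correctness.** Consider a round that starts from a valid state. Apply Lemma 1 to the reduced problem (5) and its sampled version. By (3), the first term is at most $2W\sqrt{\Lambda/q}\le R/2$. The second is at most $\sqrt{RW/(16\nu)}\le R/4$. Adding the offset error gives

$$|\hat\mu_j-\mu_{ij}|\le R\qquad(j\in U).\tag{9}$$

So each removed point receives the right component and has $d(\mu_{ij})>R$. Each remaining point has $d(\mu_{ij})\le3R$.

In particular, $d(\mu_{0j})>cl$ outside $U^*$. By (4), the saved state is valid for every fold, and $d(\mu_{ij})\le4cl$ on $U^*$. By induction all states are valid, and (5) proves (b).

After r rounds in a fold, the latest estimate of an undecided margin has error at most $2^{1-r}cl$. This follows from (9), together with (4) when $r=0$. A point can be miscounted only if $|\mu_{ij}|$ is at most this error, which proves (a).

**Sizes.** Every radius satisfies $R>c/2$. At the start of Round(R), all $j\in U$ have $d(\mu_{ij})\le8R$. For the very first round this follows from $\|f_0\|\le1/(2\lambda)\le R$. By (2),

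$$|U|\le10mR/c,\qquad\nu\le10m,\qquad q=\tilde O(m^2).$$

Thus every accuracy requested in the round is $\Omega(R/m)$. Also $|U^*|\le4ml$. At Finish, $d(\mu_{ij})\le4c$ on U, so $|U|\le5m$.

By Lemma 2, the queries of one round to a k-sketch of an N-term expansion cost

$$\tilde O\big(|U|+m^2N^{3/2}/\sqrt k\big).\tag{10}$$

**Cost without the shared sketch.** With $k=\lceil N^{1/3}\rceil$, building and querying a sketch costs $\tilde O(m^2N^{4/3})$. In the first stage $N=n$. In a fold $N\le5ml$, so the folds together cost $\tilde O(tm^2(ml)^{4/3})\le\tilde O(m^4n^{4/3})$.

Step 3 costs $O(|U|q)$ per round, which is $\tilde O(m^3n)$ in total. The exact evaluations of h in the first stage and of $h'$ in the folds cost $O(m^2n)$. The reduced problems cost $\tilde O(m^6t)$. The bookkeeping for fold i touches only $S_i\cup U^*$.

**The shared sketch when $t\le n^{1/7}$.** Here $k^2=O(n)$, so the construction costs $\tilde O(nk)$. By (10), the rounds cost $\tilde O(mn+tm^2n^{3/2}/\sqrt k)$. The Finish steps cost $O(tmn)$. Each of these is $\tilde O(m^2t^{2/3}n^{4/3})$.

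**The shared sketch when $t>n^{1/7}$.** The construction costs $\tilde O(n^{4/3})$. Put $D=mc\sqrt l$. By (2), a point queried at radius R by *any* fold has $d(\mu_{0j})\le8R+D$.

For each radius $R\ge D$, all folds together therefore query at most $\min\{n,10mR/c\}$ distinct points. Because values are cached, these queries cost $\tilde O(m^2n^{4/3})$.

All points queried at radii $R<D$, or at Finish, have $d(\mu_{0j})\le9D$. There are at most $10m^2\sqrt l$ such points, and evaluating the entire sketch at one of them costs $\tilde O(n)$. Together they cost $\tilde O(m^2n^{3/2}t^{-1/2})$. This proves (c). □

### Appendix D: Proof of Theorem 2

(a) Fix multipliers α for $f_0$. Let $\bar v$ and $\bar v_i$ be the means of $\alpha_j\phi_j$ over $[n]$ and over $S_i$. Since $c_0n=c_i(n-l)$, Lemma 1 gives $\|f_i-f_0\|\le c_il\|\bar v-\bar v_i\|$. Now apply (3).

(b) Condition on the partition. By [15, Section 5.3], there is a function g with $|g|\le1$ such that, for every distribution Q,

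$$\|f_Q-f_P\|\le\lambda^{-1}\big\|(\mathbb E_Q-\mathbb E_P)\,g(\mathbf x,y)K(\mathbf x,\cdot)\big\|.$$

By (3) and the bound on n, the event $\mathcal E=\{\max_i\|f_i-f_P\|\le\rho_0/2\}$ fails with probability at most $(t+1)e^{-\Lambda}$.

Let $p=\lceil\Lambda\rceil$, so that $pc\le\rho_0/2$. Fix i, s and a set $J\subseteq[n]$ of size p. Let $f^J$ be trained with weights $c_i$ on $T_i\setminus J$. It is independent of the points in J, and $\|f^J-f_i\|\le pc$ by Lemma 1.

Suppose $\mathcal E$ holds and $d(\mu_{ij})\le s$ for all $j\in J$. Then $\|f^J-f_P\|\le\rho_0$, and $d(\langle\phi_j,f^J\rangle)\le s+pc$ for all $j\in J$. By (7), this has probability at most $(L(s+pc))^p$.

Let $Z=\#\{j:d(\mu_{ij})\le s\}$ and $x=nL(s+pc)=(L/\lambda)(s/c+p)$. Summing over J gives

$$\mathbb E\big[Z(Z-1)\cdots(Z-p+1)\mathbf 1_{\mathcal E}\big]\le x^p.$$

Hence $\Pr\{Z\ge p+ex,\ \mathcal E\}\le e^{-p}$. Take a union bound over i and $s\in\{c,2c,\dots,nc\}$. Round any other $s<nc$ up to this grid; the case $s\ge nc$ is trivial. The first part of (2) then holds with $m=p+e(L/\lambda)(p+1)$, and (a) gives the second part. The total failure probability is at most η. □

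### Appendix E: Proof of Theorem 3

We construct a random sample, independent of the partition, on which every deterministic algorithm fails in the stated sense. Averaging then gives the theorem. Implied constants are absolute, and "w.h.p." means with probability $1-o(1)$, uniformly in t.

The idea is as follows. Certain *probes* have margins near 1, and their multipliers depend on hidden sums. The random split makes different probes matter in different folds. *Readouts*, whose margins are near 0, pass these multipliers on to the CV error.

**Step 1: The sample.** There are two cases.

- Case I: $\Gamma\ge n^{4/3}\log^2n$. Put $k=\lfloor\Gamma/n\rfloor$ and $\sigma=k/(\sqrt l\log n)$.
- Case II: otherwise. Put $k=\lceil n^{1/3}\log n\rceil$ and $\sigma=0$.

Let $b=\sqrt{n/k}$. In both cases $b=o(k)$ and $k\le n^{3/7}$, so $k^2/n\le n^{-1/7}$ and $k\le b^{3/2}$. In Case I we also have $k\le\sqrt l$, $k\le tb$, and $k/t\ge k^3/n\ge\log^5n$.

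All labels are +1. The inputs are $\psi/3$, where $\psi\in\mathbb R\times\mathbb R\times\mathbb R^k$ is of one of three types.

- There are k *probes* $(2,0,e_a)$, indexed by $a\in[k]$.
- There are k *readouts* $(1,-1-\xi_j,0)$, with $\xi_j$ uniform on $[0,10k/n]$.
- There are $n-2k$ *bulk points* $(\frac12+\theta_j,\frac12,s_je_{\gamma_j})$.

The cluster $\gamma_j$ is uniform on $[k]$. Given $\gamma_j=a$, the sign $s_j=\pm1$ has mean $ak/n$. Finally,

$$\theta_j=-\frac{5k}{4n}+\frac52\sigma(g_j-\bar g)=o(1),$$

where the $g_j=\pm1$ are uniform and $\bar g$ is their average over the bulk. The $\xi_j$, the $g_j$ and the pairs $(\gamma_j,s_j)$ are mutually independent. Let $\mathcal G$ be the σ-field generated by the partition and all these variables except the $s_j$.

For model i, write $N=|T_i|$ and $\kappa=N/n\ge1/2$. Let $\zeta_i=\sigma\sum g_j$, summed over the bulk points of $S_i$. Note that $\sqrt{k\log n}=o(b)$. By the Hoeffding and Chernoff bounds, the following $\mathcal G$-measurable statements hold w.h.p. for all i.

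- Any x consecutive probes include $\kappa x+o(b)$ members of $T_i$, and $T_i$ contains $\kappa k+o(b)$ readouts.
- Each cluster has $\kappa b^2+O(b\sqrt{\log n})$ bulk points in $T_i$.
- We have $\zeta_i=o(k)$ and $\bar g=O(\sqrt{\log n/n})$, and hence $\sigma l\bar g=o(k)$.
- In Case I, each fold contains at least $k/(2t)$ readouts.

We assume these statements except in Step 5.

Let $H_{ia}$ be the sum of the $s_j$ over the bulk points of $T_i$ in cluster a. Given $\mathcal G$, these sums are independent across a, with mean $\kappa a+o(b)$ and variance $O(b^2)$. For every integer x,

$$\Pr\{H_{ia}=x\mid\mathcal G\}=O\Big(\frac1b\min\Big\{1,\frac{b^2}{(x-\kappa a)^2}\Big\}\Big),\qquad\sum_a\Pr\{H_{ia}=x\mid\mathcal G\}=O(1).\tag{11}$$

To see the first bound, split the sum into two halves. Each half has largest atom $O(1/b)$. If $H_{ia}=x$, one half accounts for at least half of the deviation from the mean, and Chebyshev's inequality applies to that half. The second bound follows by summation.

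**Step 2: The SVM solutions.** Since $\lambda=1/18$, the margin of ψ is $N^{-1}\langle\psi,\sum_{j\in T_i}\alpha_j\psi_j\rangle$. Let $F_i$ be the sum of the first coordinates of the non-probes in $T_i$. Let $V_i=N/2+O(k)$ be the sum of the second coordinates over $T_i$. Put $\omega_i=N-2F_i$. Then $\omega_0=O(k)$, and the definition of $\theta_j$ gives

$$\omega_i=5\big(\kappa k/2+\zeta_i-\sigma l\bar g\big)+O(b)\qquad(i\ge1).\tag{12}$$

Write $[x]_0^1=\min\{1,\max\{0,x\}\}$, and let $\tau_i$ be the unique solution of

$$\Psi_i(\tau):=\tau+4\sum_{\text{probes }a\in T_i}[\tau-H_{ia}]_0^1=\omega_i.$$

Give probe $a\in T_i$ the multiplier $\alpha_a=[\tau_i-H_{ia}]_0^1$, and give every other training point the multiplier 1. Set $\alpha_a=0$ for probes outside $T_i$. The first coordinate of $\sum\alpha_j\psi_j$ is then $(N-\tau_i)/2$, where $\tau_i=O(k)$. The margins are therefore:

- $\frac12+o(1)$ for bulk points;
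- $1+(H_{ia}+\alpha_a-\tau_i)/N=1+o(1)$ for probe a;
- $(\chi_{ij}-\tau_i)/(2N)=o(1)$ for readout j, where $\chi_{ij}=N-2(1+\xi_j)V_i$.

These margins satisfy the optimality conditions, so we have found $f_i$.

Only readouts can be misclassified. For a readout $j\in S_i$, put $\chi_j=\chi_{ij}$ and $D_j=\Psi_i(\chi_j)-\omega_i$. Then

$$n\cdot t\text{-CV}=\sum_{\text{readouts }j}I(D_j).\tag{13}$$

Given $\mathcal G$, every summand is nondecreasing in every sign.

**Step 3: The crowding number.** By (11) and Chernoff's bound, w.h.p. every integer is taken by only $O(\log n)$ of the $H_{ia}$, for every i. Also w.h.p., every interval of length 1/n contains $O(\log n)$ of the $\xi_j$. The readout margins are affine in $\xi_j$, with common slope $-V_i/N=-\frac12+o(1)$. The formulas of Step 2 now give the first part of (2) with $m=O(\log n)$. Theorem 2(a) gives the second part.

**Step 4: Critical readouts.** By Chebyshev's inequality, for every τ,

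$$\sum_a\mathbb E\Big[\big|[\tau-H_{ia}]_0^1-\mathbf 1[\kappa a<\tau]\big|\ \Big|\ \mathcal G\Big]=O(b).\tag{14}$$

Let $\bar\Psi_i(\tau)=\mathbb E[\Psi_i(\tau)\mid\mathcal G]$. By (14), $\bar\Psi_i(\tau)=5\tau+O(b)$ on $[0,\kappa k]$, and $\mathrm{Var}(\Psi_i(\tau)\mid\mathcal G)=O(b)$. By (11), $\bar\Psi_i$ is O(1)-Lipschitz. By (12), for $i\ge1$ the solution of $\bar\Psi_i(\tau)=\omega_i$ satisfies

$$\bar\tau_i=\kappa k/2+\zeta_i-\sigma l\bar g+O(b).\tag{15}$$

It does not depend on the ξ's.

Define $\bar\chi_j$ like $\chi_j$, but with the ξ's omitted from $V_i$. Then $|\bar\chi_j-\chi_j|=O(k^2/n)=O(1)$. Given all variables other than the ξ's, the $\bar\chi_j$ are independent. Each is uniform on an interval with endpoints $(-6+o(1))\kappa k$ and $(4+o(1))\kappa k$.

Call a readout $j\in S_i$ *critical* if $|\bar\chi_j-\bar\tau_i|\le\sqrt b$. These events are conditionally independent, each with probability $\Omega(\sqrt b/k)$. A critical readout satisfies

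$$\mathbb E[D_j^2\mid\mathcal G]=O(b).\tag{16}$$

Its *window* $\mathcal W_j$ is the set of probes $a\in T_i$ with $|\kappa a-\chi_j|\le b$. The window has $2b+o(b)$ members.

We claim that w.h.p. there is a $\mathcal G$-measurable set J of critical readouts with pairwise disjoint windows and

$$nb|J|=\Omega(\Gamma/\log^{5/2}n).\tag{17}$$

In Case II one critical readout suffices. One exists except with probability $e^{-\Omega(\sqrt b)}$.

In Case I, choose $\Omega(k/(b\log^2n))$ intervals in $[0,k/\log n]$, each of length $b\log n$ and separated by gaps of the same length. Given the partition, the $\zeta_i$ are independent, with standard deviation of order $k/\log n$. The Berry–Esseen error is $O(l^{-1/2})=O(1/k)$. So $\zeta_i$ falls in a given interval with probability $\Omega(b\log^2n/k)$.

Since $tb\ge k$, w.h.p. every interval receives $\Omega(tb\log^2n/k)$ folds. These folds contain $\Omega(b\log^2n)$ readouts. Since $b^{3/2}\ge k$, one of these readouts is critical except with probability $e^{-\Omega(\log^2n)}$. Choose one for each interval. By (15) their windows are disjoint, and (17) follows.

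**Step 5: What the queries reveal.** Tell the algorithm the types of all points, their first two coordinates, and the probe indices. A query can then reveal only the product $s_js_{j'}\mathbf 1[\gamma_j=\gamma_{j'}]$, where probe a has cluster a and sign +1. Call a bulk point *exposed* if it is queried together with a different point of its own cluster. Let $Q\le\Gamma/\log^3n$ be the query budget, and let $Q_j$ be the number of off-diagonal queries involving j.

Condition on everything except $(\gamma_j,s_j)$. Until j is exposed, each query involving j excludes at most one value of $\gamma_j$. So each of the first $k/2$ such queries exposes j for the first time with conditional probability at most $2/k$. Hence

$$\Pr\{j\text{ is exposed}\}\le\frac2k\,\mathbb EQ_j+\Pr\{Q_j>k/2\}\le\frac4k\,\mathbb EQ_j.$$

The expected number of exposed points is thus at most $8Q/k$. Call a cluster *depleted* if it has at least $b^2/8$ exposed points. The expected number of depleted clusters is at most $64Q/n$, which is $o(b|J|)$ by (17).

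Let $\mathcal F$ be generated by $\mathcal G$, the exposed set and its signs. Changing the signs of unexposed points does not alter the run of the algorithm. Therefore, given $\mathcal F$, the output is fixed, and the unexposed signs are independent with their original laws.

**Step 6: The count remains uncertain.** Pick $j\in J$ uniformly, using independent randomness, and let $S_i$ be its fold. The windows are disjoint, so the expected number of depleted clusters in $\mathcal W_j$ is $o(b)$. For $a\in\mathcal W_j$ we have $\mathbb E[(H_{ia}-\chi_j)^2\mid\mathcal G]=O(b^2)$.

Combine these facts and (16) with the inequalities of Jensen and Markov. For a large absolute constant $C_1$, both of the following hold with probability at least 1/2:

- $|\mathbb E[D_j\mid\mathcal F]|\le C_1\sqrt b$;
- at least b clusters $a\in\mathcal W_j$ are not depleted and satisfy $|\mathbb E[H_{ia}\mid\mathcal F]-\chi_j|\le C_1b$.

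Condition on such an outcome. Each of these b sums $H_{ia}$ contains at least $b^2/4$ unexposed signs. By the Berry–Esseen theorem, $[\chi_j-H_{ia}]_0^1$ takes each of the values 0 and 1 with probability Ω(1).

Up to an additive constant, $D_j$ is thus a sum of independent bounded terms. Its variance is Ω(b) and its mean is $O(\sqrt b)$. A second use of the Berry–Esseen theorem shows that $X=I(D_j)$ takes each of the values 0 and 1 with probability at least an absolute constant $p_0>0$.

Write the sum (13) as $X+Y$, and let y be n times the output. Both X and Y are nondecreasing functions of the independent unexposed signs. Harris's inequality [3] says that two increasing events, or two decreasing events, are positively correlated. Hence

$$\Pr\{X+Y\ne y\}\ge\Pr\{X=1\}\Pr\{Y>y-1\}+\Pr\{X=0\}\Pr\{Y\le y-1\}\ge p_0.$$

The algorithm therefore errs with probability at least $p_0/2$. Together with Step 3, this proves the theorem with $\eta_0=p_0/4$. □
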